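# A short proof of posterior convergence for Bayesian quantile regression with approximate likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many regression quantiles do not determine a likelihood. The linearly interpolated density (LID) method of Feng, Chen and He supplies one by interpolation. Their main theorem states that the total variation distance between the resulting posterior and an integrated-likelihood posterior tends to zero as the number $m$ of quantile levels grows. We give a short proof, in which one local average of the density handles the interior and the tails together. The proof recovers the original rate $O(m^{-1/2})$ with an explicit constant. It also shows that convergence holds for uniformly bounded continuous densities, with no condition on derivatives or tails, along any sequence of grids whose mesh tends to zero.

## 1. Introduction

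Quantile regression describes how covariates act on each part of the distribution of a response (Koenker [4]). Given responses $Y=(y_1,\ldots,y_n)$ and covariate vectors $X=(x_1,\ldots,x_n)^T$, each including an intercept, the linear model is

$$
Q_{y_i}(\tau|x_i)=x_i^T\beta(\tau),\qquad 0<\tau<1,\quad i=1,\ldots,n. \tag{1.1}
$$

Inference usually concerns $B_m=(\beta(\tau_1),\ldots,\beta(\tau_m))$ for finitely many levels. These coefficients leave the conditional densities unspecified, so a Bayesian analysis must first decide on a likelihood.

Yu and Moyeed [10] used an asymmetric Laplace working likelihood for a single level. Tokdar and Kadane [9] placed a prior on the whole coefficient curve. Hjort and Walker [3] obtained a histogram likelihood by interpolating the quantiles of a quantile pyramid. Rodrigues, Dortet-Bernadet and Fan [6] carried quantile pyramids over to regression and proved posterior consistency as $n$ grows.

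Feng, Chen and He [2] introduced the linearly interpolated density (LID) method and justified it at a fixed sample size. Their target is the posterior obtained by integrating out each unknown density, in the sense of Berger, Liseo and Wolpert [1]. Their main result, Theorem 3.2 of [2], states that the total variation distance between the LID posterior and this target vanishes as $m\to\infty$. Its proof, the only one we know of, rests on a geometric argument by contradiction for the interior and a separate assumption for the tails.

In this paper, we give a direct proof under weaker assumptions. If the interval between quantiles that contains an observation is short, the interpolated density is a local average of the true density. If it is long, the interpolated density and the local average are both small, because the interval carries little probability. The tails are just two more long intervals. We then compare both posteriors with the exact posterior, whose normalizing constant does not depend on $m$.

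Section 2 defines the posteriors, and Section 3 states the theorem. Section 4 compares the argument with earlier work, and Section 5 concludes. The complete proof is in the Appendix and uses no result from the papers cited.

## 2. Methodology

This section recalls the construction in [2]. The data are fixed throughout. For levels $0=\tau_0<\tau_1<\cdots<\tau_m<\tau_{m+1}=1$, write

$$
\Delta\tau=\max_{0\le j\le m}(\tau_{j+1}-\tau_j).
$$

The grids for different $m$ need not be nested.

### 2.1. Linearly interpolated density

Let $f$ be a probability density on $\mathbb R$, and let $q_j$ be its $\tau_j$th quantile. The points $q_1<\cdots<q_m$ cut the line into the *cells*

$$
(-\infty,q_1),\quad [q_1,q_2),\quad\ldots,\quad[q_{m-1},q_m),\quad[q_m,\infty).
$$

Fix $\sigma>0$, and let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. The linearly interpolated density is

$$
\hat f(y)=
\begin{cases}
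2\tau_1\,\phi_\sigma(y-q_1), & y<q_1,\\[4pt]
\dfrac{\tau_{j+1}-\tau_j}{q_{j+1}-q_j}, & q_j\le y<q_{j+1},\quad 1\le j<m,\\[10pt]
2(1-\tau_m)\,\phi_\sigma(y-q_m), & y\ge q_m.
\end{cases} \tag{2.1}
$$

The definition in [2] omits the endpoints of the cells, while the proof there uses half-open cells. The choice does not affect the posterior when $B_m$ has a prior density, as it does in [2].

We use three immediate properties of this construction.

- **(P1)** Every cell has probability at most $\Delta\tau$ under $f$.
- **(P2)** On a bounded cell, $\hat f$ equals the average of $f$ over that cell.
- **(P3)** On an unbounded cell, $0\le\hat f\le\Delta\tau/\sigma$, because $2\phi_\sigma\le1/\sigma$.

### 2.2. Likelihoods and posterior distributions

As in Section 3.2 of [2], all priors are induced by one prior $\Pi$ on the curve $\beta(\cdot)$. We write $E$ for expectation under $\Pi$. Let $f_i$ be the density with quantile function $x_i^T\beta(\cdot)$. Its interpolated density $\hat f_i$ depends only on the vector of quantiles $\theta_{m,i}=x_i^TB_m$.

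The exact, LID and integrated likelihoods are, respectively,

$$
L=\prod_{i=1}^n f_i(y_i),\qquad
\hat L_m=\prod_{i=1}^n\hat f_i(y_i),\qquad
L_m=\prod_{i=1}^n E\bigl[f_i(y_i)\,\big|\,\theta_{m,i}\bigr]. \tag{2.2}
$$

The factors of $L_m$ are the integrals in equation (1.5) of [2], written as conditional expectations.

For a measurable set $A$, let $1_A$ be the indicator of $\{B_m\in A\}$. A likelihood $W$ with $EW>0$ gives the posterior

$$
P_W(A)=\frac{E[W1_A]}{EW}. \tag{2.3}
$$

The LID posterior $\hat p_m(B_m|X,Y)$ is $P_{\hat L_m}$, and the target posterior $p(B_m|X,Y)$ is $P_{L_m}$. We call $P_L$ the exact posterior.

## 3. Theoretical properties

We measure distance by $\|\mu-\nu\|_{\mathrm{TV}}=\sup_A|\mu(A)-\nu(A)|$ and work under the following conditions.

**Assumption 3.1.**

(a) There is a constant $M_1$ such that, $\Pi$-almost surely, each $f_i$ is continuous and bounded by $M_1$.

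(b) The marginal likelihood $p(Y|X)=EL$ is positive.

Part (a) is weaker than Assumption 3.1 of [2], which also requires $|f_i'|<M_2$ and a bound on the tails.

Part (b) is implicit in [2]. The proof there treats the normalizing constant of the target as a fixed positive number and chooses $e^*$ between zero and that number. Strictly speaking, this constant is $EL_m$ and may vary with $m$. Inequality (A.3) below, which uses only (a), shows that $EL_m\to EL$. Thus (b) is exactly the positivity that the original argument needs. It holds automatically when the densities are positive, and Section 4.2 shows that it cannot be omitted.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds and that $\Delta\tau\to0$ as $m\to\infty$. Then the LID and target posteriors are defined for all large $m$, and*

$$
\|\hat p_m(B_m|X,Y)-p(B_m|X,Y)\|_{\mathrm{TV}}\to0 .
$$

*If, in addition, each $f_i$ is almost surely Lipschitz with a fixed constant $M_2$, then whenever both posteriors are defined,*

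$$
\|\hat p_m(B_m|X,Y)-p(B_m|X,Y)\|_{\mathrm{TV}}
\le\frac{3nK^{n-1}(M_2\sigma+1/\sigma)}{p(Y|X)}\sqrt{\Delta\tau}, \tag{3.1}
$$

*where $K=\max(M_1,1/\sigma)$.*

Appendix A.1 contains the proof. Under the hypotheses of [2], the densities are $M_2$-Lipschitz and $\Delta\tau=O(1/m)$. Hence (3.1) gives Theorem 3.2 of [2], together with the rate $O(m^{-1/2})$ obtained in its proof.

Taking marginals cannot increase total variation distance, so the corollary in [2] follows as well.

**Corollary 3.1.** *Let $\eta$ be a vector of regression quantiles contained in every $B_m$. If Assumption 3.1 holds and $\Delta\tau\to0$, then $\|\hat p_m(\eta|X,Y)-p(\eta|X,Y)\|_{\mathrm{TV}}\to0$. In the Lipschitz case, this distance also satisfies the bound in (3.1).*

## 4. Comparison with the original proof

This section explains what has been simplified and why positivity is needed. Nothing in it is used to prove Theorem 3.1.

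### 4.1. Steps of the argument

Most of the work in [2] goes into bounding the oscillation of $f_i$ over an entire bounded cell. After differentiating the quantile function, that proof separates short cells from long ones. On a long cell it supposes that the oscillation is large, locates the extrema, and draws a line of slope $M_2$ beneath the graph. It reaches a contradiction by computing the area of a trapezoid in one case and of a triangle in the other. The unbounded cells are handled through the tail assumption.

We keep from [2] the distinction between short and long cells, but we do not estimate the oscillation over a long cell. Lemma A.1 takes a single average near the observation. This removes the differentiation, the extrema, the area computations and the separate argument for the tails.

The tail assumption is in fact redundant in [2]. If $f$ is $M_2$-Lipschitz and $y$ lies in a tail of probability $1/m$, then averaging over an interval of length $m^{-1/2}$ that contains $y$ and lies in that tail gives $f(y)\le(M_2+1)/\sqrt m$.

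The passage from one observation to the whole likelihood, by conditional averaging and changing one factor at a time, follows [2]. The last step differs. The original bound has the LID normalizing constant in its denominator, and a lower bound uniform in $m$ must then be constructed. Ours has the fixed denominator $EL$.

The inequality (A.4) used for that step is a standard kind of posterior stability estimate; see Stuart [8] and, for total variation, Theorem 8 of Sprungk [7]. We include its one-line derivation. Controlling the size of cells is likewise familiar from the theory of histograms with variable partitions; see Lugosi and Nobel [5].

### 4.2. Example

Without Assumption 3.1(b), the conclusion can fail even when both posteriors exist. Consider an intercept-only model with $n=2$, $y_1=3$, $y_2=6$ and $\tau_j=j/(m+1)$. Let $g$ be a smooth density that is positive exactly on $(-1,1)$. Under the prior, let

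$$
f_1=f_2=(1-1/k)\,g+(1/k)\,g(\cdot-y_l),
$$

where each integer $k\ge2$ has probability $2^{1-k}$, and $l$ is independent of $k$ and uniform on $\{1,2\}$. These densities and their derivatives are uniformly bounded, and $L=0$.

The event $A=\{\beta(\tau_m)\le1\}$ equals $\{k>m\}$. On $A$, the vector $B_m$ depends only on $k$, so $L_m>0$. Off $A$, it reveals $l$, so $L_m=0$. The target therefore gives $A$ probability one.

On the other hand, $E[\hat L_m1_A]\le K^22^{1-m}$. At the atom $(k,l)=(2,1)$, Lemma A.1 gives $\hat f_1(3)\to g(0)/2$, and (2.1) gives $\hat f_2(6)\ge2\phi_\sigma(4)/(m+1)$ for $m\ge2$. Hence $E\hat L_m\ge c/m$ for some $c>0$ and all large $m$. The LID posterior gives $A$ probability $O(m2^{-m})$, and the total variation distance tends to one.

## 5. Conclusion

The convergence theorem for LID follows from one local averaging bound and an elementary comparison of posteriors. Bounded continuous densities suffice for convergence, and the Lipschitz condition serves only to give the rate. The proof also shows, through (A.4), that the LID and target posteriors each approach the exact posterior of $B_m$.

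As in [2], the sample size is fixed. The constant in (3.1) can grow rapidly with $n$, so the bound is not intended as a rule for choosing $m$ in large samples.

## Appendix: Technical details

### A.1. Proof of Theorem 3.1

The proof uses one lemma.

**Lemma A.1.** *For every density $f$, every $y\in\mathbb R$ and every $0<h\le\sigma$,*

$$
|\hat f(y)-f(y)|\le\sup_{|u-y|\le h}|f(u)-f(y)|+\frac{\Delta\tau}{h}. \tag{A.1}
$$

**Proof.** Call the supremum $\omega$. The average of $f$ over any interval of length at most $h$ containing $y$ is within $\omega$ of $f(y)$. If the cell containing $y$ has length at most $h$, then $\hat f(y)$ is such an average, by (P2).

Otherwise, choose an interval of length $h$ that contains $y$ and lies in the cell, and let $a$ be the average of $f$ over it. By (P1)–(P3), both $a$ and $\hat f(y)$ lie in $[0,\Delta\tau/h]$. Thus $|\hat f(y)-a|\le\Delta\tau/h$, while $|a-f(y)|\le\omega$. ∎

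**Proof of the theorem.** By (P2), (P3) and Assumption 3.1(a), every factor in (2.2) lies in $[0,K]$ almost surely. Apply Lemma A.1 with $h=\sigma\sqrt{\Delta\tau}$. Continuity of the $f_i$ and bounded convergence give

$$
\varepsilon_m:=\max_i E|\hat f_i(y_i)-f_i(y_i)|\to0. \tag{A.2}
$$

In the Lipschitz case, the same choice of $h$ gives $\varepsilon_m\le(M_2\sigma+1/\sigma)\sqrt{\Delta\tau}$.

Since $\hat f_i(y_i)$ is a function of $\theta_{m,i}$,

$$
E\bigl|E[f_i(y_i)|\theta_{m,i}]-\hat f_i(y_i)\bigr|
=E\bigl|E[f_i(y_i)-\hat f_i(y_i)|\theta_{m,i}]\bigr|\le\varepsilon_m .
$$

For $a_i,b_i\in[0,K]$, changing one factor at a time gives $|\prod_i a_i-\prod_i b_i|\le K^{n-1}\sum_i|a_i-b_i|$. With $\delta_m=nK^{n-1}\varepsilon_m$, we therefore have

$$
E|\hat L_m-L|\le\delta_m,\qquad
E|L_m-L|\le E|L_m-\hat L_m|+\delta_m\le2\delta_m. \tag{A.3}
$$

In particular, $E\hat L_m$ and $EL_m$ tend to $EL>0$, so both posteriors are defined for large $m$.

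Let $W$ be $\hat L_m$ or $L_m$, fix $A$, and put $r=P_W(A)$. Then $E[W(1_A-r)]=0$ and $|1_A-r|\le1$, so

$$
|P_L(A)-P_W(A)|=\frac{\bigl|E[(L-W)(1_A-r)]\bigr|}{EL}\le\frac{E|L-W|}{EL}. \tag{A.4}
$$

Adding the bounds for the two choices of $W$ and taking the supremum over $A$ yields

$$
\|P_{\hat L_m}-P_{L_m}\|_{\mathrm{TV}}\le\frac{3\delta_m}{EL}=\frac{3nK^{n-1}\varepsilon_m}{p(Y|X)} .
$$

This tends to zero by (A.2), and the Lipschitz bound on $\varepsilon_m$ gives (3.1). ∎
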